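# A Bracketed Proximal Value Method with No Overshoot and an Optimal Data-Independent Iteration Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Proximal Value Method (PVM) of Cummins and Kerrigan solves a convex problem by minimising a scalar value function. Its convergence theorem needs a lower bound on the optimal value and reaches only a neighbourhood of that value. The superlinear rate is asymptotic and requires calmness and diverging proximal parameters. We replace the outer update by a bracketing rule that converges exactly, from any starting level, with a constant parameter. For quadratic, second-order cone, semidefinite and power cone programs, accuracy $\epsilon$ takes $O(\log\log(1/\epsilon))$ inexact subproblem solves. This bound is global, needs no calmness, and has a constant independent of the matrices and vectors defining the problem. We prove a matching lower bound, and obtain superlinear convergence for exponential cone programs as well. A nested version counts all inner work and finds the true optimal value even when there is no solution or a duality gap is present.

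## 1. Introduction

Methods that reduce a convex problem to a search over its objective level are of two main kinds. Level-set methods find a root of a value function (Morrison, 1968; Aravkin et al., 2019). PVM (Cummins and Kerrigan, 2026) minimises such a function with the Proximal Point Algorithm. Neither needs an initial dual variable, which is attractive in Model Predictive Control (MPC).

A controller, however, needs an iteration bound that holds for every state. This includes states near the boundary of the feasible region, where regularity constants may blow up. An asymptotic rate gives no such bound. The goal of this paper is a superlinear guarantee that holds from the first iteration and uniformly over a family of problems.

*Related Work:* The result we improve is the Inexact Convergence theorem of Cummins and Kerrigan (2026), recalled in Section 2.1. Aravkin et al. (2019) reach a residual of $\epsilon$ with $O(\log(1/\epsilon))$ inexact evaluations of a value function. Faster rates for level-set methods, such as the secant analysis of Ma et al. (2026), are local and use a nonzero slope at the root. For degenerate problems, Lee and Wright (2026) obtain local superlinear rates under an error bound with exponent above $1/2$. Mohammad-Nezhad et al. (2026) develop superlinear interior-point methods for semidefinite programs that have a central path. Global $\log\log(1/\epsilon)$ bounds are known for special analytic functions (Ye, 1994) and, by symbolic methods, for explicit polynomial data (Renegar, 1992). Our outer iteration uses only approximate optimal values and allows non-algebraic data.

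The algorithm borrows from polynomial root finding. The rule that doubles or halves the number of requested digits is due to Abbott (2014). The predictor goes back to Schröder (1870), and Sagraloff and Mehlhorn (2016) combine the two ideas for clusters of roots. Our contribution is their uniform analysis on implicitly defined value functions.

*Contributions:*

1. We remove the overshoot and the restriction on the starting level for every convex problem with a finite optimal level.
2. We prove a global, data-independent $\log\log$ bound without calmness and with a constant proximal parameter, and show that it is optimal.
3. We prove superlinear convergence for problems involving exponentials and logarithms, whose value functions can be infinitely flat.
4. We bound the total work of a nested method that needs no attainment, growth condition or strong duality.

*Notation:* The Euclidean norm is $|\cdot|$ and $a_+:=\max\{a,0\}$. Logarithms are natural unless a base is shown. We write $\mathcal L_1(v):=\log(1/v)$ and $\mathcal L_{j+1}:=\log\mathcal L_j$.

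Section 2 collects preliminaries. Section 3 presents the method and the main theorem, and Section 4 accounts for the inner work. Section 5 gives examples and Section 6 concludes.

## 2. Preliminaries

### 2.1 The Proximal Value Method

Let $f:\mathbb R^n\to\mathbb R$ be convex and $\mathcal C\subseteq\mathbb R^m$ be nonempty, closed and convex. Consider
$$f^\star:=\inf\{f(x): Ax+s=b,\ s\in\mathcal C\}\in[-\infty,\infty].\tag{1}$$
Define
$$r_0(x,s):=\tfrac12|Ax+s-b|^2+\tfrac12\operatorname{dist}(s,\mathcal C)^2,\qquad r(x,s,t):=r_0(x,s)+\tfrac12(f(x)-t)_+^2,$$
$$r^\star(t):=\inf_{x,s}r(x,s,t),\qquad M:=\inf r_0,\qquad t^\star:=\inf\{t:r^\star(t)=M\}.$$
If (1) is feasible and the infimum defining $r^\star$ is always attained, then $t^\star=f^\star$.

PVM computes iterates satisfying
$$|t_{k+1}-\operatorname{prox}_{\sigma_kr^\star}(t_k)|\le\varepsilon_k\min\{1,|t_{k+1}-t_k|^\varsigma\},\qquad\textstyle\sum_k\varepsilon_k<\infty.\tag{A}$$
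The problem is *calm* if there are $\vartheta,\varphi>0$ such that $t^\star-t\le\varphi|g|$ whenever $g\in\partial r^\star(t)$ and $|g|<\vartheta$.

For $t_0\le t^\star$, Cummins and Kerrigan prove convergence to a point of $[t^\star,t^\star+\lambda]$, where $\lambda$ sums the errors allowed in (A). For calm problems and $\varsigma\ge1$, the rate is linear if $\sigma_k$ is constant and superlinear if $\sigma_k\uparrow\infty$.

### 2.2 Tame Problems

We call a set or function *tame* if it is definable in the structure $\mathbb R_{\rm an}^{\mathbb R}$ (Miller, 1994). This means that it is described by a first-order formula built from polynomials, fixed real powers, and analytic functions restricted to compact boxes. It is *exp-tame* if the unrestricted exponential is also allowed. Infima and derivatives preserve both classes.

A *tame family* of problems has data $(f_a,A_a,b_a,\mathcal C_a)$ that are tame jointly with a parameter vector $a$. All QPs of a given size form one tame family. So do all second-order cone or semidefinite programs of a given size, and all power cone programs of given size and exponents. Exponential cone programs are exp-tame.

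We use four known facts.

- **(F1)** In either class, the members of a family of subsets of $\mathbb R$ are unions of a uniformly bounded number of points and intervals. Functions of one variable are piecewise $C^2$ and monotone, with finitely many pieces (van den Dries and Miller, 1996).
- **(F2)** As $R\to\infty$, a tame function of $R$ is eventually zero or asymptotic to $cR^\lambda$ with $c\ne0$ (Miller, 1994).
- **(F3)** The domain of a tame function $\psi(a,y)$, $y\in\mathbb R$, is covered by finitely many tame sets, on each of which
$$\psi(a,y)=c(a)\,|y-\theta(a)|^\lambda\, U(a,y),\qquad |U-1|<\tfrac12.$$
Here $c,\theta,U$ are tame and $\lambda$ is a constant (van den Dries and Speissegger, 2002).
- **(F4)** An exp-tame function of $R$ is eventually bounded by a finite iterate of the exponential (van den Dries and Miller, 1994).

## 3. The Bracketed Proximal Value Method

We first describe the information taken from each subproblem, and then the outer iteration. The main results are Theorems 3 and 5. Appendix B contains the proofs, which rely on three lemmas in Appendix A.

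### 3.1 The Value Gap

Fix $\sigma\ge0$ and define
$$v(t):=\inf_{x,s}\Big\{r_0(x,s)+\frac{(f(x)-t)_+^2}{2(1+\sigma)}\Big\}-M.\tag{2}$$
For $\sigma=0$, this is $r^\star(t)-M$. For $\sigma>0$, eliminating $\tau$ shows that $v(t)+M$ is the optimal value of the PVM subproblem
$$\inf_{x,s,\tau}\ r(x,s,\tau)+\frac{(\tau-t)^2}{2\sigma}.\tag{3}$$

**Proposition 1.** *The function $v$ is convex, non-increasing, non-negative and $C^1$. Moreover, $v(t)=0$ if and only if $t\ge t^\star$.*

A *solve* at $t$ with tolerance $\varepsilon<1$ returns a number $\tilde v(t)$ with
$$|\tilde v(t)-v(t)|\le\varepsilon\,v(t).\tag{B}$$
Here $M$ is taken as known. It is zero for feasible problems, and otherwise requires one preliminary minimisation of $r_0$.

The usual test for a relative error in the proximal step asks for an objective error in (3) of at most $\varepsilon^2(\tau-t)^2/(2\sigma)$ (Rockafellar, 1976). With $P:=\operatorname{prox}_{\sigma r^\star}(t)$, this test gives $|\tau-P|\le\varepsilon|\tau-t|$. Since $v(t)\ge(P-t)^2/(2\sigma)$, it also gives (B) with tolerance $\varepsilon^2/(1-\varepsilon)^2$. Like (A) with $\varsigma\ge1$, criterion (B) decides whether $t\ge t^\star$. Section 4 dispenses with this idealisation.

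**Remark 2.** Cummins and Kerrigan treat (3) by minimising $r(\cdot,\cdot,t)$ and then applying $\operatorname{prox}_{\sigma r}$. We avoid this splitting because it need not solve (3). Take $f(x)=x$, the constraints $s=x$ and $s\ge0$, $\sigma=1$ and $t=-3$. The two steps give $(-2,-1)$ and then $-(23,12,31)/13$. However, $r^\star(t)=t^2/6$ for $t\le0$, so $P=-9/4\ne-31/13$. Their theorem on sequences satisfying (A) is unaffected.

### 3.2 Bracketed Iterations on the Value Function

If $v(t)=c(t^\star-t)^\lambda$, then the slope of $\log(1/v)$ is $\lambda/(t^\star-t)$. Two such slopes determine $t^\star$, whatever $c$ and $\lambda$ are. The algorithm makes this prediction and then verifies it.

**Algorithm 1.**

**Given:** $t_0\in\mathbb R$, a scale $h>0$ and an integer depth $j\ge1$.

**Initialise:** If $\tilde v(t_0)>0$, probe $t_0+h2^{2^i}$, $i=0,1,\dots$, until $\tilde v=0$. Otherwise probe $t_0-h2^{2^i}$ until $\tilde v>0$. Let $[l,u]$ be the interval between $t_0$ and the last probe. Set $\beta=1$.

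**Repeat** the following *trial*, with $\omega:=u-l$ and $\kappa:=2^{-\beta-9}$.

1. If $\beta=1$, solve at the midpoint, keep the half containing $t^\star$ and set $\beta=2$. The trial succeeds and ends.
2. Otherwise use four solves with tolerance $\kappa^2$ to compute
$$D_i:=\mathcal L_j\big(\tilde v(l-i\omega)\big)-\mathcal L_j\big(\tilde v(l-(i+\kappa)\omega)\big),\quad i=1,2,$$
$$\hat t:=l+\omega\,\frac{2D_2-D_1}{D_1-D_2}.\tag{4}$$
3. Put $t_\pm:=\hat t\pm2^{-\beta-1}\omega$. If $\hat t$ is defined and $\tilde v(t_-)>0=\tilde v(t_+)$, the trial succeeds: set $[l,u]=[t_-,t_+]$ and double $\beta$. Otherwise it fails: keep $[l,u]$ and halve $\beta$.

Solves used only for their sign have tolerance $1/2$. A trial costs at most six solves, and a successful trial divides $\omega$ by $2^\beta$.

### 3.3 Convergence Analysis

For $0<\epsilon\le h$, let $N(\epsilon)$ be the number of solves, including initialisation, until $u-l\le\epsilon$. Put
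$$E:=\log_2\Big(4+\frac{h+|t_0-t^\star|}{\epsilon}\Big).$$

**Theorem 3 (Global Convergence).** *Let $t^\star$ be finite, and let $t_0\in\mathbb R$, $h>0$ and $\sigma\ge0$ be arbitrary. Every bracket satisfies $l<t^\star\le u$, and the following statements hold.*

1. *For every convex problem and every $j$, $N(\epsilon)\le32E$.*
2. *For every tame family there is a constant $C$ such that, with $j=1$,*
$$N(\epsilon)\le C\log E.$$
*The same $C$ serves all members of the family, all $t_0,h,\sigma,\epsilon$, and all errors allowed by (B).*
3. *If the problem is exp-tame, then convergence is superlinear for all sufficiently large $j$, in the sense that $N(\epsilon)=o(\log(1/\epsilon))$. The same holds with $j=1$ for every feasible calm problem, tame or not.*

With $h=\epsilon$, statement 2 is a warm-start bound of order $\log\log(|t_0-t^\star|/\epsilon)$. For a QP, $C$ depends only on $n$ and $m$. In MPC, one constant therefore covers all initial states, feasible or not.

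The depth need not be known. One may interleave all depths and give depth $j$ a fraction $2^{-j}$ of the solves. This doubles the first two bounds and preserves the third. If (1) is unbounded, then $v\equiv0$ and the probes certify upper bounds on $t^\star$ that tend to $-\infty$ doubly exponentially.

**Remark 4.** The overshoot can also be removed from the original iteration with $\sigma_k\uparrow\infty$. This covers the remaining calm problems, which are infeasible and not exp-tame. Start from a lower end $l$. Let $\tau_k$ be a step from $t_k$ satisfying (A) with $\varsigma\ge1$ and $\varepsilon_k<1$, and put $t_{k+1}:=t_k+(1-\varepsilon_k)(\tau_k-t_k)$. The exact step $P_k\in[t_k,t^\star]$ then satisfies $0\le P_k-t_{k+1}\le2\varepsilon_k(P_k-t_k)$. For large $k$, calmness gives
$$0\le t^\star-t_{k+1}\le(\varphi/\sigma_k+2\varepsilon_k)(t^\star-t_k).$$

With a fixed parameter, Theorem 3 cannot be improved even by exact solves. Note that $v'(t)$ determines the exact proximal step.

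**Theorem 5 (Lower Bound).** *Fix $\sigma\ge0$ and $q>1$. Consider any deterministic method that selects $t_1,t_2,\dots$ using the exact values of $v$ and $v'$ at earlier points. There are a feasible tame problem with $n=1$, $m=2$ and a constant $L$ such that*
$$|t_k-t^\star|\ge\tfrac12\exp(-Lq^k)\qquad\text{for all }k\ge1.$$

On this problem, accuracy $\epsilon$ takes at least $\log\log(1/\epsilon)/\log q-O(1)$ steps. The double logarithm is therefore optimal, and $C$ must depend on the family.

## 4. Solving a Conic Program

Theorem 3, like the theorem it improves, counts subproblems. We now count every evaluation of $(r,\nabla r)$. The cost is linear, $f(x)=c^\top x$, and $\mathcal C$ is any tame closed convex set. Each evaluation needs one projection onto $\mathcal C$ and products with $A$ and $A^\top$. The main result is Theorem 7.

### 4.1 Nested Value Functions

PVM isolates one variable and minimises over the others. We apply this reduction recursively. For $Q\ge16$, call $\phi:\mathbb R^d\to\mathbb R$ *$Q$-regular* if it is $1/Q$-strongly convex, $\nabla\phi$ is $Q$-Lipschitz and $|\nabla\phi(0)|\le Q$.

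**Proposition 6 (Inner Convergence).** *There is a method that, given $Q$ and evaluations of $(\phi,\nabla\phi)$, finds the minimiser of a $Q$-regular $\phi$ to within $1/Q$. On each tame family it uses at most $C(\log\log Q)^d$ evaluations, where $C$ depends only on the family.*

### 4.2 Convergence Analysis

Without strong duality, $t^\star$ can differ from $f^\star$, and level-set methods return the wrong value (Estrin and Friedlander, 2020). Tsuchiya et al. (2019) observed that the relative size of two regularisations decides which value is approached. Since conditioning enters Proposition 6 only through $\log\log Q$, we can afford to separate the two sizes very widely.

For $\ell:=\log(1/\epsilon)\ge3$ and $w:=(x,s,t)$, put
$$\phi(w):=\frac{r(w)}{\mu}+t+\frac\eta2|w|^2,\qquad\eta:=e^{-\ell^2},\quad\mu:=e^{-\ell^3}.\tag{5}$$
The minimiser of $\phi$ is the single proximal step $\operatorname{prox}_{r/(\mu\eta)}(0,0,-1/\eta)$.

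**Theorem 7 (Total Work).** *Fix a tame family with linear costs. Suppose that $|c|$, $\|A\|$, $|b|$ and $\operatorname{dist}(0,\mathcal C)$ are at most $1/\epsilon$. Let $w_\epsilon$ be the output of Proposition 6 for (5) with $Q=\mu^{-2}$.*

1. *The number of evaluations is at most $C(\log\log(1/\epsilon))^{n+m+1}$, where $C$ depends only on the family.*
2. *If (1) has a solution with $|(x^\star,s^\star,f^\star)|\le1/\epsilon$, then $t_\epsilon\le f^\star+\epsilon$ and $r(w_\epsilon)\le\epsilon^2$.*
3. *For each member of the family and all sufficiently small $\epsilon$, $|\phi(w_\epsilon)-f^\star|\le\epsilon$ if $f^\star$ is finite. If (1) is infeasible, $\phi(w_\epsilon)\ge1/\epsilon$. If it is unbounded, $\phi(w_\epsilon)\le-1/\epsilon$.*

The total work is $o(\log(1/\epsilon))$. Statement 3 includes unattained optima, duality gaps and weak infeasibility.

## 5. Examples

Take $f(x)=x$ and the constraint $s=(x,0)\in\mathcal C$. In both examples, $x=0$ is the only feasible point and $t^\star=0$.

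*Loss of Calmness.* For $\mathcal C=\{s:s_2\ge s_1^2\}$, the choice $x=t$ gives $r^\star(t)\le t^4/2$. By convexity, $|(r^\star)'(t)|\le r^\star(2t)/|t|\le8|t|^3$ for $t<0$. Exact PVM with constant $\sigma$ and $t_0<0$ therefore needs $\Omega(\epsilon^{-2})$ steps. Algorithm 1 needs $O(\log\log(1/\epsilon))$ solves of the same subproblem.

*Infinite Flatness.* Let $\mathcal C=\{s:|s_1|\le\frac12,\ s_2\ge e^{-1/|s_1|}\}$, with $e^{-1/0}:=0$. Then $r^\star(t)\le\frac12e^{-2/|t|}$ near $0$, so no Hölder growth condition holds. Statement 3 of Theorem 3 still gives superlinear convergence.

## 6. Conclusions and Future Work

Bracketing removes the overshoot and the initialisation requirement from PVM. On tame families it also removes the need for calmness and diverging parameters, and replaces an asymptotic rate by an optimal global bound.

The results assume real arithmetic, and we report no experiments. The constants $C$ are not explicit and may grow rapidly with dimension, although Algorithm 1 always stays within a fixed factor of bisection. Theorem 7 is mainly of theoretical interest. Future work could estimate $C$ for MPC problems and remove the dimension from the exponent in Theorem 7.

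## Appendix A. Supporting Results

For a positive function $\psi$ on $(0,\infty)$, define $\alpha_j(y):=-y(\mathcal L_j\circ\psi)'(y)$ wherever this exists. In particular, $\alpha_1(y)=y\psi'(y)/\psi(y)$.

**Lemma 8 (Prediction).** *Let $t^\star\in[l,u]$ and $\beta\ge2$. Suppose that $\mathcal L_j\circ\psi$ is $C^1$ on $[\omega/2,4\omega]$, that $\alpha_j>0$ there, and that $\log\alpha_j$ varies by at most $\kappa$ there. Suppose that each value used in (4) equals $\psi(\tilde y)$ with $|\tilde y-y|\le\kappa^2y$, where $y$ is the distance from its sample point to $t^\star$. Then $|\hat t-t^\star|<2^{-\beta-1}\omega$.*

*Proof:* Put $q_i:=(t^\star-l)/\omega+i\in[1,3]$, and note that $\kappa\le2^{-11}$. The two perturbed distances in $D_i$ differ by $\kappa\omega(1+e_i)$ with $|e_i|\le7\kappa$. By the mean value theorem,
$$D_i=\kappa\omega(1+e_i)\frac{\alpha_j(y_i)}{y_i},\qquad\Big|\frac{y_i}{q_i\omega}-1\Big|\le2\kappa.$$
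Thus $\log D_i$ is within $10\kappa$ of $\log(\kappa\alpha_j(y_i)/q_i)$. It follows that
$$|\log(D_1/D_2)-\log(q_2/q_1)|\le21\kappa.$$

The map $H(\zeta):=(2-\zeta)/(\zeta-1)$ sends $D_1/D_2$ to $(\hat t-l)/\omega$. It sends $q_2/q_1\in[3/2,2]$ to $(t^\star-l)/\omega$. Between these arguments $\zeta\ge1.48$, so $|\zeta H'(\zeta)|=\zeta/(\zeta-1)^2\le7$. Hence $|\hat t-t^\star|\le147\kappa\omega<2^{-\beta-1}\omega$. ∎

The next lemma says that a tame function is close to a power law, except near a bounded number of scales. These scales depend on the data, but their number does not.

**Lemma 9 (Power Law).** *Let $\psi_a:(0,\infty)\to(0,\infty)$ be a tame family. There are constants $J$, $\gamma>0$, $R_0\ge4$, a finite set $\Lambda\subset\mathbb R$, and nonempty sets $Z_a\subset(0,\infty)$ of at most $J$ points with the following property. If $R\ge R_0$ and $[\omega/R^2,R^2\omega]$ misses $Z_a$, then $\psi_a$ is $C^1$ on this interval and, for some $\lambda\in\Lambda$,*
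$$|\alpha_1(y)-\lambda|\le R^{-\gamma}\qquad\text{for all }y\in[\omega/R,R\omega].$$

*Proof:* Apply (F3), and let $\Lambda$ consist of $0$ and the exponents that occur. Let $Z_a$ consist of $1$ and the positive numbers among the following:

- the boundary points of the fibres of the covering sets;
- the numbers $|\theta(a)|$;
- the points near which $\psi_a$ is not $C^2$;
- the boundary points of the sets where $\alpha_1'$ is positive or negative.

This is a tame family of finite sets, whose sizes are bounded by (F1).

Suppose that $R>2$ and $[y/R,Ry]$ misses $Z_a$. On this interval $\alpha_1$ is monotone and one representation from (F3) applies. Either all $y'\in[2y/R,Ry/2]$ satisfy $y'\ge2|\theta(a)|$, or all satisfy $y'\le|\theta(a)|/2$. Accordingly, $|y'-\theta(a)|$ is within a factor of two of $y'$ or of $|\theta(a)|$.

Hence, for some $\lambda\in\Lambda$, the function $\log\psi_a(y')-\lambda\log y'$ varies by at most $B$ on $[2y/R,Ry/2]$. The constant $B$ depends only on the family. The averages of $\alpha_1-\lambda$ with respect to $dy'/y'$ over $[2y/R,y]$ and $[y,Ry/2]$ therefore have modulus at most $B/\log(R/2)$. By monotonicity, $\alpha_1(y)-\lambda$ lies between these averages. Thus
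$$\chi(R):=\sup_{a,y}\{\operatorname{dist}(\alpha_1(y),\Lambda):[y/R,Ry]\cap Z_a=\emptyset\}\le\frac B{\log(R/2)}.$$

The function $\chi$ is tame and tends to zero. By (F2), $\chi(R)\le R^{-\gamma}$ for some $\gamma>0$ and all large $R$. Under the hypothesis of the lemma, this bound applies to every $y\in[\omega/R,R\omega]$. Choose $R_0$ so that $2R_0^{-\gamma}$ is also smaller than every gap in $\Lambda$. By continuity, the nearest element of $\Lambda$ is then the same for all such $y$. ∎

**Lemma 10 (Counting).** *Let $Z\subset(0,\infty)$ be nonempty with at most $J$ points, and put $\rho:=\min_{z\in Z}|\log_2(\omega/z)|$. Suppose that every trial with $\beta\le c(1+\rho)$ succeeds, where $0<c\le1$. Then reducing the initial width by a factor $2^L$ takes at most $1+(1+16J/c)\log_2(1+L)$ trials.*

*Proof:* Let $\omega_0$ be the initial width and $\xi:=\log_2(\omega_0/\omega)$. As a function of $\xi$, $\rho$ is the distance to at most $J$ points, so
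$$\int_0^L\frac{d\xi}{1+\rho(\xi)}\le2J\log(1+L).\tag{6}$$
A success maps $(\xi,\beta)$ to $(\xi+\beta,2\beta)$, and a failure maps it to $(\xi,\beta/2)$. Hence $\beta\le\xi+1$ throughout.

The first trial succeeds. Consider a success from $\xi-\beta$ to $\xi<L$ that is followed by exactly $F\ge1$ consecutive failures. The last failure has parameter $2^{2-F}\beta$, which must exceed $c(1+\rho(\xi))$. Since $\rho$ is 1-Lipschitz and the logarithm is concave,
$$\int_{\xi-\beta}^{\xi}\frac{d\xi'}{1+\rho(\xi')}\ge\log\Big(1+\frac\beta{1+\rho(\xi)}\Big)\ge\log\Big(1+\frac c42^F\Big)\ge\frac c4F\log2.$$
These intervals have disjoint interiors. By (6), there are at most $(8J/c)\log_2(1+L)$ failures. Before the last trial, successes exceed failures by $\log_2\beta\le\log_2(1+L)$. Adding the counts proves the claim. ∎

## Appendix B. Proofs of Main Results

*Proof of Proposition 1:* The function $\pi(\tau):=\inf\{r_0(x,s):f(x)\le\tau\}$ is proper, convex and non-negative, and
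$$v(t)+M=\inf_\tau\Big\{\pi(\tau)+\frac{(\tau-t)^2}{2(1+\sigma)}\Big\}.$$
This is a Moreau envelope of the closure of $\pi$, so it is convex and $C^1$. Formula (2) shows that $v$ is non-increasing and that
$$\frac{r^\star-M}{1+\sigma}\le v\le r^\star-M.\tag{7}$$
The remaining claims follow from (7) and continuity. ∎

*Proof of Theorem 3:* By (B) and Proposition 1, $\tilde v(t)>0$ exactly when $t<t^\star$. This proves the bracket property.

1) Let $i$ be the index of the last probe. Either $i=0$ or $h2^{2^{i-1}}\le|t_0-t^\star|$. Therefore
$$\omega_0=h2^{2^i}\le\max\{2h,\ |t_0-t^\star|^2/h\}.$$
Since $\epsilon\le h$, we obtain $2^i\le\log_2(\omega_0/\epsilon)\le2E$. Initialisation thus takes $i+2\le3+\log_2E$ solves.

Each success at least halves the width, so there are at most $2E+1$ successes. Failures never outnumber successes, because $\beta\ge1$. As $E\ge2$,
$$N(\epsilon)\le12(2E+1)+3+\log_2E\le32E.$$

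2) Put $\psi(y):=v(t^\star-y)$. This function is convex, $C^1$ and positive for $y>0$, with $\psi(0)=0$. Consequently $\alpha_1\ge1$, and
$$\psi((1-\varepsilon)y)\le(1-\varepsilon)\psi(y),\qquad(1+\varepsilon)\psi(y)\le\psi((1+\varepsilon)y).$$
A value satisfying (B) with tolerance $\kappa^2$ therefore equals $\psi(\tilde y)$ with $|\tilde y-y|\le\kappa^2y$. Lemma 8 now shows that
$$\text{a trial succeeds if }\log\alpha_j\text{ varies by at most }2^{-\beta-9}\text{ on }[\omega/2,4\omega].\tag{8}$$

Include $\sigma$ among the parameters, and restrict to the tame set of parameters with finite $t^\star$. The functions $\psi$ then form a tame family. Take $Z$ from Lemma 9, define $\rho$ as in Lemma 10, and put $R:=2^{\rho/3}$.

If $R\ge R_0$, then $\alpha_1$ varies by at most $2R^{-\gamma}$ on $[\omega/2,4\omega]$. The same holds for $\log\alpha_1$, since $\alpha_1\ge1$. By (8), a trial succeeds whenever
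$$\rho\ge3\max\{\log_2R_0,\ (\beta+10)/\gamma\}.$$
This inequality follows from $1\le\beta\le c(1+\rho)$ when $c$ is small enough in terms of $R_0$ and $\gamma$. Lemma 10 with $L=2E$, together with the cost of initialisation, gives the bound.

3) It suffices to show that the variation in (8) tends to zero as $\omega\to0$. Indeed, for each $B$, all sufficiently late trials with $\beta\le B$ then succeed, so $\beta\to\infty$. The number of successes is therefore $o(\log(1/\epsilon))$, and so is the number of failures.

Let the problem be exp-tame, and put $G:=\mathcal L_j\circ\psi$. Then $G(y)\to\infty$ as $y\downarrow0$. By (F4), there is $j_0$ such that, for each $j\ge j_0$, $G(y)\le\log(1/y)$ for small $y$. The function $\alpha_j=-yG'$ is positive for small $y$. By (F1), the limit
$$\zeta:=\lim_{y\downarrow0}\frac{y\alpha_j'(y)}{\alpha_j(y)}\in[-\infty,\infty]$$
exists. If $\zeta>0$, then $\alpha_j(y)=O(y^\delta)$ for some $\delta>0$, and integration shows that $G$ is bounded near zero. If $\zeta<0$, then $\alpha_j$, and hence $G$, grows at least like a positive power of $1/y$. Both conclusions are false, so $\zeta=0$, as required.

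Finally, let the problem be feasible and calm. Then $M=0$, and $\sqrt{2v(t)}$ is the infimum over $(x,s)$ of the norm of a vector of non-negative functions that are convex in $(x,s,t)$. Thus $\sqrt\psi$ is convex. Integrating the calmness inequality and using (7) gives $\psi(y)\ge y^2/(2\varphi(1+\sigma))$ for small $y$. Hence $\sqrt{\psi(y)}/y$ and $(\sqrt\psi)'(y)$ have the same finite positive limit. It follows that $\alpha_1(y)\to2$. ∎

*Proof of Theorem 5:* Take $f(x)=x$, the constraint $s=(x,0)$, and $\mathcal C=\{s:s_1\ge F(s_2)\}$, where $F$ is a convex $C^1$ function to be constructed. Eliminating $s$ and $x$ in (2) gives
$$v(t)=\min_y\Big\{\frac{(F(y)-t)_+^2}{2(3+\sigma)}+\frac{y^2}4\Big\},\qquad t^\star=F(0).\tag{9}$$

Choose an integer $p\ge2$ such that
$$\gamma:=1-\frac1q-\frac2{p(q-1)}>0.$$
Put $\delta_k:=\exp(-Lq^k)$ and $F_0(y):=-4y+y_+^{1+1/p}$. For a power series $G=\sum g_i\theta^i$, we use the submultiplicative norm $\|G\|:=\sum|g_i|2^i$.

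*Construction.* When the method selects $t_k$, some earlier steps $i<k$ have recorded nodes $y_i\ge\delta_i/(7+\sigma)$. Taking the product over these nodes, set
$$B_k(\theta):=(1-\theta)^2\prod_i(1-\theta/y_i^{1/p})^2.$$
Let $T_k$ be the Taylor polynomial of degree $p$ of $1/B_k$ at zero. Then $G_k:=B_kT_k=1+O(\theta^{p+1})$.

Define $P_k(y):=G_k(y_+^{1/p})$ for $y\le1$ and $P_k(y):=0$ for $y>1$. This function is $C^1$, equals $1$ at zero, and vanishes with its derivative at every recorded node. Put $F_k:=F_{k-1}\pm\delta_kP_k$, choosing the sign so that $|t_k-F_k(0)|\ge\delta_k$. Answer the query using $F_k$. If $t_k<F_k(0)$, record the minimiser $y_k$ in (9).

*Size of the perturbations.* Let $\nu_i:=((7+\sigma)/\delta_i)^{1/p}\ge1$. The series $1/B_k$ is a product of at most $2k$ geometric series with ratios at most $\nu_{k-1}$. Hence
$$\|B_k\|\le9\prod_{1\le i<k}(3\nu_i)^2,\qquad\|T_k\|\le2(4k\nu_{k-1})^p.$$
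Taking logarithms gives $\delta_k\|G_k\|\le\exp(Kk-\gamma Lq^k)$, where $K$ depends only on $p$ and $\sigma$. Fix $L$ so large that these bounds sum to at most $1/p$, and that $\sum_{i>k}\delta_i\le\delta_k/2$ for all $k$.

On $(0,1)$ we have
$$|P_k'|\le\|G_k\|,\qquad|P_k''(y)|\le\|G_k\|\,y^{1/p-1},\qquad F_0''(y)\ge y^{1/p-1}/p.$$
Thus $F_k$ is convex and $C^1$, with $-5\le F_k'\le-1$ on $(-\infty,1]$. A recorded node $y_k$ is positive, because the objective in (9) has negative derivative at zero. If $y_k\le1$, stationarity gives
$$y_k\ge\frac2{3+\sigma}\big(F_k(0)-t_k-5y_k\big).$$
So $y_k\ge\delta_k/(7+\sigma)$, which also holds if $y_k>1$. This closes the induction.

*The limit problem.* The series $\sum\pm\delta_kG_k$ is analytic for $|\theta|<2$. Hence $F:=\lim F_k$ is tame, convex and $C^1$, and $|F(0)-F_k(0)|\le\delta_k/2$.

At each recorded node, $F$ and $F'$ agree with $F_k$ and $F_k'$. The node therefore remains optimal in (9), and $v(t_k)$ and $v'(t_k)$ are unchanged. If $t_k>F_k(0)$, then also $t_k>F(0)$, and both answers remain zero. The method thus makes the same queries on the limit problem, and $|t_k-F(0)|\ge\delta_k/2$. ∎

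*Proof of Proposition 6:* We use induction on $d$, with one evaluation sufficing for $d=0$. Write $w=(t,z)$ with $t\in\mathbb R$. Let $z(t)$ minimise $\phi(t,\cdot)$, and put $g(t):=\phi(t,z(t))$. The map $z(\cdot)$ is $Q^2$-Lipschitz. The function $g$ is $1/Q$-strongly convex, with $g'(t)=\partial_t\phi(t,z(t))$. Its minimiser $t^\circ$ satisfies $|t^\circ|\le Q^2$.

For $|t|\le Q^3$, the function $\phi(t,\cdot)$ is $Q^{24}$-regular. These restrictions form a tame family whenever the functions $\phi$ do. By induction, we obtain $z(t)$, $g(t)$ and $g'(t)$ to within $Q^{-23}$ at a cost of $O((\log\log Q)^{d-1})$. It suffices to locate $t^\circ$ to within $Q^{-4}$ using $O(\log\log Q)$ such calls.

*The scalar method.* Run the trials of Algorithm 1 from $[-Q^2,Q^2]$ with $j=1$, verifying brackets by the sign of the computed $g'$. For $\beta\ge2$, test three predictions and accept any that passes:

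- formula (4) applied to $|g'|$;
- its mirror image, using points to the right of $u$;
- the intersection of the tangents to $g$ at $l-\omega$ and $u+\omega$.

Discard predictions farther than $\omega$ from $[l,u]$. All calls then have $|t|\le Q^3$. Stop when $\omega\le Q^{-4}$, or when a computed derivative has modulus at most $Q^{-6}$. In the latter case, the current point is within $2Q^{-5}\le Q^{-4}$ of $t^\circ$. Until then, all computed signs are correct.

*Evaluation errors.* During the run, $\omega>Q^{-4}$, and the invariant $\beta\le\xi+1$ from Lemma 10 gives $\kappa\ge Q^{-9}$. Put $\psi_\pm(y):=|g'(t^\circ\pm y)|$. By strong convexity, an error of $Q^{-23}$ in $\psi_\pm$ corresponds to a change of at most $Q^{-22}\le\kappa^2\omega$ in its argument. The error hypothesis of Lemma 8 therefore holds.

The exact tangent intersection lies in $[l-\omega,u+\omega]$, and the two slopes differ by at least $3\omega/Q$. Evaluation errors move the intersection by at most
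$$\frac{Q^{-23}(2+9\omega)}{2\omega/Q}\le Q^{-17}\le\kappa\omega.$$

*Success of a trial.* Apply Lemma 9 to both families $\psi_\pm$, with common constants and with $Z$ the union of the two exceptional sets. Put $R:=2^{\rho/3}$. For $R\ge R_0$, let $\lambda_\pm\in\Lambda$ be the resulting exponents.

Suppose that one exponent is nonzero. Since $\Lambda$ is finite, for large $R$ the corresponding $\log\alpha_1$ varies by $O(R^{-\gamma})$ on $[\omega/2,4\omega]$. Once this variation is at most $\kappa$, Lemma 8 shows that the prediction from that side passes.

Suppose instead that $\lambda_+=\lambda_-=0$. Let $y_\pm\in[\omega,2\omega]$ be the distances from $t^\circ$ to the tangent points. At $t^\circ$, the two tangents lie below $g(t^\circ)$ by
$$e_\pm=\int_0^{y_\pm}\big(\psi_\pm(y_\pm)-\psi_\pm(y)\big)\,dy\ge0.$$
For $y\le\omega/R$, the integrand is at most $\psi_\pm(y_\pm)$. For larger $y$, it is at most $\psi_\pm(y_\pm)R^{-\gamma}\log(y_\pm/y)$. The distance from the exact intersection to $t^\circ$ is therefore
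$$\frac{|e_+-e_-|}{\psi_+(y_+)+\psi_-(y_-)}\le(R^{-1}+2R^{-\gamma})\,\omega.$$
Once this is at most $\kappa\omega$, the third prediction passes.

In both cases, the trial succeeds or the method stops whenever $\beta\le c(1+\rho)$, for a constant $c$ depending only on the family. Lemma 10 with $2^L=2Q^6$ gives $O(\log\log Q)$ trials, each with a bounded number of calls. ∎

*Proof of Theorem 7:* 1) The gradient $\nabla r$ is $5\epsilon^{-2}$-Lipschitz, and $|\nabla r(0)|\le3\epsilon^{-2}$. Hence (5) is $\mu^{-2}$-regular. Treating $\eta$ and $\mu$ as free positive parameters places (5) in a tame family. Proposition 6 applies with $\log\log Q=\log(2\ell^3)=O(\log\ell)$. Writing $V(\eta,\mu):=\min\phi$, we also obtain
$$0\le\phi(w_\epsilon)-V(\eta,\mu)\le\frac1{2Q}\le\frac\epsilon2.\tag{10}$$

2) Since $\eta\le\epsilon^3$, comparison with $(x^\star,s^\star,f^\star)$ and (10) give $t_\epsilon\le\phi(w_\epsilon)\le f^\star+\epsilon$. Moreover, $t+\frac\eta2|w|^2\ge-1/(2\eta)$ for all $w$. Therefore
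$$r(w_\epsilon)\le\mu\Big(\frac1\epsilon+\epsilon+\frac1{2\eta}\Big)\le\frac\mu\eta\le\epsilon^2.$$

3) Let $V(\eta,0):=\inf\{t+\frac\eta2|w|^2:r(w)=0\}$. Then $V(\eta,0)\downarrow f^\star$ as $\eta\downarrow0$.

For fixed $\eta$, we also have $V(\eta,\mu)\uparrow V(\eta,0)$ as $\mu\downarrow0$. Indeed, these values increase and are at most $V(\eta,0)$. If they are bounded by some $B$, then the minimisers are bounded and their values of $r$ tend to zero. A cluster point shows that $V(\eta,0)\le B$.

Let $\bar\mu(\eta)$ be the supremum of those $\mu\in(0,1]$ for which
$$\min\{V(\eta,0)-\eta,\ 1/\eta\}\le V(\eta,\mu)\le V(\eta,0).\tag{11}$$
This function is positive and tame. By (F2), $\bar\mu(\eta)>\eta^K$ for some $K$ and all small $\eta$. Our choice $\mu=\eta^\ell$ therefore satisfies (11) for small $\epsilon$.

If (1) is infeasible, (11) gives $V(\eta,\mu)\ge1/\eta\ge1/\epsilon$. Otherwise, (F2) provides $\gamma>0$ such that, for small $\eta$,
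$$0\le V(\eta,0)-f^\star\le\eta^\gamma\quad\text{if }f^\star\text{ is finite},\qquad V(\eta,0)\le-\eta^{-\gamma}\quad\text{if }f^\star=-\infty.$$
Both $\eta$ and $\eta^\gamma=e^{-\gamma\ell^2}$ are $o(\epsilon)$. The claims now follow from (10) and (11). ∎
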